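# FISTA at the Gaussian phase transition: critical slowing down, and a tilt that removes it

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the speed of Forward–Backward splitting and FISTA for recovering a vector in a convex set from $m$ Gaussian measurements. We take $m$ near the phase transition $\delta$, where the known linear rates degenerate. We assume that the projection of a Gaussian vector onto the tangent cone has a mean of squared norm comparable to $\delta$.**

**1) For noiseless data in high dimension, the error from the worst starting point has an explicit one-dimensional scaling limit. At the transition, under an expansion condition on the set, the squared error is asymptotic to $A/k$ for Forward–Backward and to $A/(k+pk^2/4)$ for lazy-start FISTA with $p\to0$. No rule with inertia in $[-1,1]$ does better than $A/(4k^2)$. These laws hold when $k$ and the stated errors tend to infinity.**

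**2) Under a doubling condition on the set, a linear tilt computed from one extra projection per restart gives linear convergence at the transition and slightly below it. For $\ell_1$, $\ell_{1,2}$, $\ell_\infty$ and nuclear norm balls of the correct radius, with proportional sparsity, saturation or rank, $O(\log(1/\epsilon))$ iterations suffice, whatever the dimension and the amplitudes of the signal.**

## I. Introduction

### A. Problem statement

Given an observation $f=Kx_{\rm ob}+w$ of a vector $x_{\rm ob}\in\mathbb R^n$, consider
$$\min_{x\in S}\ F(x)\stackrel{\rm def}{=}\tfrac12\|Kx-f\|^2,\tag{$\mathcal P$}$$
where

**(A.1)** $S\subset\mathbb R^n$ is closed and convex, and $x_{\rm ob}\in S$; both are deterministic;

**(A.2)** $K\in\mathbb R^{m\times n}$ has independent $N(0,1)$ entries;

**(A.3)** $L$ is deterministic, and we work on the event $\|K\|^2\le L$. In asymptotic statements this event has probability tending to one.

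The typical set is $S=\{x:R(x)\le R(x_{\rm ob})\}$ for a norm $R$; see Section IV. The noise $w$ is zero except in Section III.

Put $D=S-x_{\rm ob}$, let $C$ be the closed cone generated by $D$, and let $g\sim N(0,I_n)$. With $P_C$ the projection onto $C$, define
$$\delta=\mathbb E\|P_Cg\|^2,\qquad b=\mathbb E\,P_Cg .$$
The *statistical dimension* $\delta$ marks the phase transition [5]. With high probability, $x_{\rm ob}$ is the unique solution when $m-\delta\gg\sqrt n$, and it is not when $\delta-m\gg\sqrt n$. We shall see that the *bias* $b$ controls the behaviour of algorithms there. Our standing hypothesis is

**(H.1)** $\|b\|^2\ge\nu\delta>0$ for a constant $\nu\in\,]0,1]$.

We write $u_n\ll v_n$ for $u_n/v_n\to0$, and $u_n\asymp v_n$ when the ratio stays between two positive constants.

### B. Forward–Backward splitting and FISTA schemes

Starting from $x_{-1}=x_0\in S$, the schemes of interest read
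$$y_k=x_k+a_k(x_k-x_{k-1}),\qquad x_{k+1}=P_S\big(y_k-\tfrac1L\nabla F(y_k)\big).\tag{1}$$
For $p\in[0,1]$, call (1) *$p$-lazy* if
$$a_k=\frac{t_{k-1}-1}{t_k},\qquad t_{-1}=t_0=1,\qquad t_k>0,\qquad 0\le t_k^2-t_{k-1}^2\le p\,t_k .\tag{2}$$
Its *clock* is $\tau_k=\sum_{j=0}^{k-1}t_j$.

Forward–Backward splitting (**FBS**) is the case $p=0$, with $\tau_k=k$. The rule $t_k=1+pk/2$ of Chambolle and Dossal [4] is $p$-lazy. So is the scheme **FISTA-Mod** of Liang and Schönlieb [1], which we take with their parameters $q=p^2$ and $r=4$:
$$t_k=\tfrac12\Big(p+\sqrt{p^2+4t_{k-1}^2}\Big).$$
Here $p=1$ gives **FISTA-BT** [3], and small $p$ gives the *lazy start*. Since $p/2\le t_k-t_{k-1}\le p/2+p^2/4$ for $k\ge1$, its clock is $\tau_k=(1+O(p))(k+pk^2/4)$.

We use two standard inequalities, valid for every convex $F$ with $L$-Lipschitz gradient. By [3, Lemma 2.3], for all $x\in S$,
$$F(x_{k+1})+\tfrac L2\|x_{k+1}-x\|^2\le F(x)+\tfrac L2\|y_k-x\|^2.\tag{3}$$
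Under (2), put $v_k=x_k+(t_{k-1}-1)(x_k-x_{k-1})$. Applying (3) at $(1-1/t_k)x_k+x/t_k$ gives
$$t_k^2\big(F(x_{k+1})-F(x)\big)+\tfrac L2\|v_{k+1}-x\|^2\le(t_k^2-t_k)\big(F(x_k)-F(x)\big)+\tfrac L2\|v_k-x\|^2.\tag{4}$$

### C. Slow performance at the phase transition

Liang and Schönlieb test the lazy start on three Gaussian problems. They gain a factor of about 3 on two of them and about 20 on the third. The third is an $\ell_\infty$ problem with $n=1024$ and ten saturated entries, so $\delta=1019$, and it uses $m=1020$. It therefore sits on the phase transition. That experiment is penalised and has very few saturated entries, so it serves here only as motivation. It suggests two questions: how fast are these schemes at the transition, and is their slowness there unavoidable?

The known linear rates do not answer them.

- For FBS, Oymak, Recht and Soltanolkotabi [6] obtain a contraction factor of the form $1-c(\sqrt m-\sqrt\delta)^2/(m+n)$.
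- Restarted acceleration removes the square; see Roulet, Boumal and d'Aspremont [7]. Parameter-free restarts such as [8] have guarantees governed by the same growth constant.
- Approximate message passing with the projection onto $S$ has the contraction bound $\delta/m$ [9], [10].

All these factors tend to 1 at the transition. Explicit average-case rates are known for quadratic problems [11], and the tuning of the lazy start in [2] also concerns least squares. Mean-field theory [12] describes nonlinear dynamics by implicit equations on bounded time intervals.

We answer both questions. Suppose that $m=\delta+O(\sqrt n)$ and that hypotheses (H.1), (H.3) and (H.4) below hold. Then the squared error, from the worst start within distance $O(\sqrt n)$, behaves as follows, with an explicit $A\asymp n$.

| Scheme | Squared error | Range |
|---|---|---|
| FBS | $(1+o(1))\,A/k$ | $1\ll k\ll n$ |
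| FISTA-Mod, $p\to0$ | $(1+o(1))\,A/(k+pk^2/4)$ | $1\ll k+pk^2\ll n$ |
| Any $a_k\in[-1,1]$, adaptive or not | at least $(1-o(1))\,A/(4k^2)$ | $1\ll k\ll\sqrt n$ |
| Tilted FISTA (Section III) | $O(ne^{-ck})$ | all $k$ |

The last line persists when $m$ is a small fixed fraction below $\delta$.

Convex thresholds have been crossed before for particular models. Reweighted $\ell_1$ does so for certain amplitude distributions [13]. Message passing with non-convex denoisers does so in the limit where the dimension tends to infinity before the iteration count [14], and [15] gives numerical evidence for matrices. Our linear rate is non-asymptotic and holds to arbitrary accuracy, and the method accesses $S$ only through $P_S$.

## II. Critical slowing down

In the proofs of Sections II and III we translate so that $x_{\rm ob}=0$ and $S=D$.

### A. Two observations

For $\sigma>0$ put $D_\sigma=D/\sigma$, and put $D_0=C$. Let $\Pi_\sigma$ be the projection onto $D_\sigma$, and define
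$$Z_\sigma(g)=\max_{z\in D_\sigma}\big(2\langle g,z\rangle-\|z\|^2\big),\qquad \delta(\sigma)=\mathbb EZ_\sigma,\qquad Y_\sigma=Z_0-Z_\sigma .$$
The maximum is attained at $\Pi_\sigma g$, and $\delta(0)=\delta$.

As $\sigma\downarrow0$, the sets $D_\sigma$ increase to a dense subset of $C$. Hence $Z_\sigma$ is non-increasing in $\sigma$ and $\delta(0+)=\delta$. Moreover $\sigma Z_\sigma=\max_{z\in D}(2\langle g,z\rangle-\|z\|^2/\sigma)$ is concave in $\sigma$. So $\sigma\delta(\sigma)$ is concave and $\delta(\cdot)$ is continuous.

Strong concavity of the maximised function gives
$$\|\Pi_\sigma g\|^2\le Z_\sigma,\qquad\|\Pi_0g-\Pi_\sigma g\|^2\le Y_\sigma .\tag{5}$$
Since $\nabla Z_\sigma=2\Pi_\sigma$, it follows that $\sqrt{Z_\sigma}$ and $\sqrt{Y_\sigma}$ are 1-Lipschitz in $g$. Recall that a 1-Lipschitz function of $g$ has variance at most 1, and exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

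We also need the Gaussian min-max theorem of Gordon [16], in the form given by Thrampoulidis, Oymak and Hassibi [17]. Let $\mathcal A\subset\mathbb R^n$ be non-empty and compact, let $v\in\mathbb R^n$, and let $g'\sim N(0,I_m)$ be independent of $g$. Put
$$\mathsf P=\min_{z\in\mathcal A}\ \|Kz\|+\langle v,z\rangle,\qquad \mathsf Q=\min_{z\in\mathcal A}\ \big(\|g'\|\|z\|-\langle g,z\rangle\big)_++\langle v,z\rangle .$$
Then, for every real $c$,
$$\mathbb P(\mathsf P<c)\le2\,\mathbb P(\mathsf Q\le c),\qquad\text{and, if $\mathcal A$ is convex,}\quad\mathbb P(\mathsf P>c)\le2\,\mathbb P(\mathsf Q\ge c).\tag{6}$$

**Lemma II.1.** *Fix $\sigma>0$, $v\in\mathbb R^n$ and $u\ge0$. Each of the following holds with probability at least $1-4e^{-u^2/2}$.*

*(i) For all $z\in D$ with $\|z\|\ge\sigma\sqrt m$,*
$$\|Kz\|\ge\Big(\frac{m-\delta(\sigma)}{2\sqrt m}-1-2u\Big)\|z\|.$$

*(ii) For all $z\in C$,*
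$$\|Kz\|+\langle v,z\rangle\ge\Big(\frac{m-\delta+2\langle b,v\rangle-\|v\|^2}{2\sqrt m}-1-2u\Big)\|z\|.$$

**Proof.** If $\mathcal A$ lies in the unit sphere, then $\mathsf Q\ge\|g'\|-\max_{e\in\mathcal A}\langle g-v,e\rangle$. Both terms are 1-Lipschitz, and $\mathbb E\|g'\|\ge\sqrt m-1$. By (6) and concentration, it suffices to bound the mean of the maximum.

For (i), take $v=0$ and let $\mathcal A$ consist of the unit vectors $e$ with $\sqrt m\,e\in D_\sigma$. By convexity of $D$, it contains the direction of every $z$ in the statement. On $\mathcal A$ we have $\langle g,e\rangle\le(m+Z_\sigma)/(2\sqrt m)$.

For (ii), let $\mathcal A$ consist of the unit vectors of $C$. Since $g-\Pi_0g$ lies in the polar cone, $\langle g-v,e\rangle\le\|\Pi_0g-v\|$. Finally,
$$\mathbb E\|\Pi_0g-v\|\le\frac{m+\mathbb E\|\Pi_0g-v\|^2}{2\sqrt m}=\frac{m+\delta-2\langle b,v\rangle+\|v\|^2}{2\sqrt m}.\qquad\square$$

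**Observation I:** at distance $\sigma\sqrt m$ from $x_{\rm ob}$, the growth of $F$ is controlled by $m-\delta(\sigma)$.

**Observation II:** a linear tilt in the direction $b$ improves the bound as additional measurements would.

### B. The low sublevel sets are one-dimensional

Consider a sequence of problems indexed by $n$, in the following regime.

**(H.2)** There are $\sigma_n>0$ and $\Delta_n$ with $\sqrt\delta\ll\Delta_n\ll\delta$ such that, for every $\rho\ge0$, the ratio $(m-\delta(\rho\sigma_n))/\Delta_n$ has a finite limit $\varphi(\rho)$.

In particular $m/\delta\to1$. Define units of length, slope and time, and a potential, by
$$r_n=\sigma_n\sqrt m,\qquad\varepsilon_n=\frac{\Delta_n}{2\sqrt m},\qquad T_n=\frac L{\varepsilon_n^2},\qquad W(\rho)=\tfrac12\big(\rho\,\varphi(\rho)\big)_+^2 .$$
Then $1\ll\varepsilon_n\ll\sqrt m$, and $T_n\to\infty$ because (A.3) forces $L\ge(1-o(1))m$. By the properties of $\delta(\cdot)$, the function $W$ is convex, continuous and non-decreasing on $[0,\infty[$. Write $\mathcal F(z)=\|Kz\|^2/(2r_n^2\varepsilon_n^2)$.

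**Proposition II.2.** *Assume (H.1) and (H.2), and fix $M>0$ and $\xi\ge0$. With uniform error terms that tend to zero in probability:*

*(i) $\mathcal F(z)\ge W(\|z\|/r_n)-o(1)$ for all $z\in D$ with $\|z\|\le Mr_n$;*

*(ii) $\|z-z'\|^2=(\|z\|-\|z'\|)^2+o(1)\,r_n^2$ for all $z,z'\in D$ of norm at most $Mr_n$ with $\mathcal F(z),\mathcal F(z')\le M$;*

*(iii) there is $\zeta_\xi\in D$ with $\|\zeta_\xi\|=(\xi+o(1))r_n$ and $\mathcal F(\zeta_\xi)\le W(\xi)+o(1)$.*

**Remark II.3.** Part (ii) says that all points of small residual lie near a single ray. An analogue is Gardner's computation [18] that the overlap of perceptron solutions tends to one at capacity.

**Proof.** (i) Apply Lemma II.1(i) with $u=\sqrt{\varepsilon_n}$ and $\sigma=\rho\sigma_n$, for $\rho$ in a finite grid of $]0,M]$. This gives $\mathcal F(z)\ge W(\rho)-o(1)$ whenever $\|z\|\ge\rho r_n$. Conclude by uniform continuity of $W$ on $[0,M]$.

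(ii) Put $\theta_n=(\varepsilon_n/\sqrt m)^{1/2}\to0$ and $\Lambda(z)=\sqrt m\,\langle b,z\rangle/\|b\|^2$. Apply Lemma II.1(ii) with $v=\pm\theta_nb$ and $u=\sqrt{\varepsilon_n}$, and multiply by $\sqrt m/(\theta_n\|b\|^2)$. This factor is $O(\theta_n/\varepsilon_n)$ by (H.1), and $m-\delta=O(\Delta_n)$. Hence, with high probability,
$$\big|\Lambda(z)-\|z\|\big|\le O(\theta_n)\big(\|z\|+\|Kz\|/\varepsilon_n\big)\qquad\text{for all }z\in C.\tag{7}$$
Apply (7) to $z$, $z'$ and $z+z'$. Since $\Lambda$ is linear, $\|z+z'\|=\|z\|+\|z'\|+o(r_n)$. The parallelogram identity gives the claim.

(iii) Take $\zeta_0=0$. For $\xi>0$, let $\sigma=\xi\sigma_n$ and $z_g=\sigma\Pi_\sigma g\in D$. Since $\mathbb EY_\sigma=O(\Delta_n)=o(m)$, (5) gives $\|\Pi_\sigma g-\Pi_0g\|=o_{\mathbb P}(\sqrt m)$.

The functional $\Lambda$ has bounded norm. So concentration gives $\|\Pi_0g\|=\sqrt\delta+O_{\mathbb P}(1)$ and $\Lambda(\Pi_0g)=\sqrt m+O_{\mathbb P}(1)$. Thus, for some deterministic $\iota_n\to0$, the point $z_g$ belongs with high probability to the compact convex set
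$$\mathcal A=\{z\in D:\ \|z\|\le2\xi r_n,\ |\Lambda(z)-\xi r_n|\le\iota_nr_n\}.$$
Moreover,
$$\|g'\|\|z_g\|-\langle g,z_g\rangle\le\tfrac\sigma2\big(\|g'\|^2-Z_\sigma\big)=\tfrac\sigma2\big(m-\delta(\sigma)+O_{\mathbb P}(\sqrt m)\big)=r_n\varepsilon_n\big(\xi\varphi(\xi)+o_{\mathbb P}(1)\big).$$
The convex half of (6), with $v=0$, yields $\zeta_\xi\in\mathcal A$ with $\mathcal F(\zeta_\xi)\le W(\xi)+o(1)$. Its norm is determined by (7). $\square$

### C. Convergence of the sequence to a scalar flow

For a given scheme, define the error from the worst start within distance $r$:
$$\mathrm{err}_k(r)=\sup\big\{\|x_k-x_{\rm ob}\|:\ x_0\in S,\ \|x_0-x_{\rm ob}\|\le r\big\}.$$

**Theorem II.4 (Scaling limit).** *Assume (H.1) and (H.2). Consider $p_n$-lazy schemes with $p_n\to0$, and indices $k=k_n$ with $\tau_k/T_n\to s\in\,]0,\infty[$. For every $\rho_0>0$,*
$$\mathrm{err}_k(\rho_0r_n)/r_n\longrightarrow\rho(s)\quad\text{in probability},$$
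*where $\rho$ solves $\dot\rho\in-\partial W(\rho)$ on $[0,\infty[$ with $\rho(0)=\rho_0$.*

**Remark II.5.** Let $\sqrt\delta\ll m-\delta\ll\delta$ and $\Delta_n=m-\delta$. If $\sigma_n$ is small enough, then $\varphi\equiv1$ and $\rho(s)=\rho_0e^{-s}$. So the worst-start decay rate of FBS on this time scale is $(1+o(1))(\sqrt m-\sqrt\delta)^2/L$. In particular, the order of the bound in [6] is attained.

The proof passes to the limit in a variational inequality, in the spirit of the stability theory of gradient flows [19], [20]. We first record some deterministic estimates. Put
$$G=F/L,\qquad G_k=G(x_k),\qquad H_k=G_k+\tfrac12\|x_k-x_{k-1}\|^2,\qquad\mathcal E_k=\tfrac12\|v_k\|^2+t_{k-1}^2(G_k+H_k).$$
Since $G\ge0$, (2) and (4) give, for $\zeta\in D$,
$$t_k^2G_{k+1}+\tfrac12\|v_{k+1}-\zeta\|^2\le t_{k-1}^2G_k+\tfrac12\|v_k-\zeta\|^2+t_k\big(G(\zeta)-(1-p)G_k\big).\tag{8}$$
Inequality (3) at $x=x_k$, together with $a_k^2\le1-1/t_k$, gives $H_{k+1}\le H_k-\|x_k-x_{k-1}\|^2/(2t_k)$. Multiply this by $t_k^2$ and add (8) with $\zeta=0$:
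$$\mathcal E_{k+1}\le\mathcal E_k-(1-2p)\,t_kH_k .\tag{9}$$
We also have $\mathcal E_0\le\frac32\|x_0\|^2$ and
$$\|v_k-x_k\|^2\le2t_{k-1}^2H_k,\qquad\mathcal E_k\le\|x_k\|^2+4t_{k-1}^2H_k,\qquad t_{k-1}^2\le1+p\tau_k,\qquad t_k\le t_{k-1}+p.\tag{10}$$
Finally, (4) at $k=0$ followed by (8) shows that $\|v_k\|\le\|x_0\|$. Since $x_{k+1}$ is a convex combination of $x_k$ and $v_{k+1}$, also $\|x_k\|\le\|x_0\|$.

To prove convergence in probability, we may pass to a subsequence along which, almost surely, $\|K\|^2\le L$ eventually and the errors in Proposition II.2 vanish for all integer $M$ and rational $\xi$. We fix such an outcome and argue deterministically. Let $k(s)=\max\{k:\tau_k\le sT_n\}$.

**Lemma II.6.** *Let $p_n\to0$. Choose a starting point for each $n$, and suppose that $\mathcal E_{k(s)}=O(r_n^2)$ for every $s>0$. Along a subsequence, $\|x_{k(s)}\|/r_n$ converges locally uniformly on $]0,\infty[$ to a solution of $\dot\rho\in-\partial W(\rho)$. Moreover $\|v_{k(s)}-x_{k(s)}\|=o(r_n)$.*

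**Proof.** The following estimates are uniform for $s$ in compact subsets of $]0,\infty[$. By (10), $t_{k(s)}^2=o(T_n)$, so $\tau_{k(s)}/T_n\to s$. Sum (9) from $k(s/2)$ to $k(s)-1$ and use that $H_k$ is non-increasing. This gives $H_{k(s)}=O(r_n^2/T_n)$. Hence, at $k=k(s)$,
$$\mathcal F(x_k)=T_nG_k/r_n^2=O(1),\quad t_{k-1}^2H_k=o(r_n^2),\quad\|v_k-x_k\|=o(r_n),\quad\mathcal E_k=\tfrac12\|x_k\|^2+o(r_n^2).$$
Since $\mathcal E_k$ is non-increasing, Helly's theorem gives a subsequence along which $\sqrt{2\mathcal E_{k(s)}}/r_n$ converges pointwise to a non-increasing function $\rho(s)$.

Sum (8) from $k(s)$ to $k(s')-1$ with $\zeta=\zeta_\xi$, and divide by $r_n^2$. Use Proposition II.2(ii) for the distances, and parts (i) and (iii) for the function values. For $0<s<s'$ we obtain
$$\tfrac12(\rho(s')-\xi)^2-\tfrac12(\rho(s)-\xi)^2\le\int_s^{s'}\big(W(\xi)-W(\rho(u))\big)\,du .\tag{11}$$
This holds for rational $\xi\ge0$, and by continuity for all $\xi\ge0$.

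Taking $\xi=\rho(s)$ gives $(\rho(s)-\rho(s'))^2\le2(s'-s)\big(W(\rho(s))-W(\rho(s'))\big)$. Since $W$ is locally Lipschitz, so is $\rho$. Differentiating (11) gives $\dot\rho\,(\rho-\xi)\le W(\xi)-W(\rho)$ for all $\xi\ge0$, almost everywhere. This is the asserted inclusion. Finally, monotone functions that converge pointwise to a continuous function converge locally uniformly. $\square$

**Proof of Theorem II.4.** For any starts with $\|x_0\|\le\rho_0r_n$, Lemma II.6 applies, and every limit satisfies $\rho(0+)\le\rho_0$. The scalar gradient flow preserves order, which proves the upper bound.

For the lower bound, start at $\zeta_\xi$ with rational $\xi<\rho_0$. Summing (8) gives $\frac12\|v_k-\zeta_\xi\|^2\le(1+\tau_k)G(\zeta_\xi)$. So every limit satisfies $(\rho(s)-\xi)^2\le2sW(\xi)$, and is therefore the flow started at $\xi$. Let $\xi\uparrow\rho_0$. $\square$

### D. Convergence rate at the transition

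We now make the following assumption, which Section IV verifies for the three regularisers in the Gaussian experiments of [1].

**(H.3)** $\delta\asymp n$, $L\asymp n$ and $m=\delta+O(\sqrt n)$. There is $B\asymp n$ such that $\delta-\delta(\sigma)=(1+o(1))B\sigma$ along every sequence with $n^{-1/2}\ll\sigma\ll1$.

**Theorem II.7 (Critical rates).** *Assume (H.1) and (H.3). Fix $M>0$ and put $A=m^2L/B^2$. The following hold in probability.*

*(i) For $p_n$-lazy schemes with $p_n\to0$ and $1\ll\tau_k\ll n$,*
$$\mathrm{err}_k(M\sqrt n)^2=(1+o(1))\,A/\tau_k .$$

*(ii) Let $1\ll k\ll\sqrt n$. There is $x_0\in S$, at distance $o(\sqrt n)$ from $x_{\rm ob}$, such that for every choice of $a_0,a_1,\ldots\in[-1,1]$ the scheme (1) satisfies*
$$\|x_k-x_{\rm ob}\|^2\ge(1-o(1))\,A/(4k^2).$$

*(iii) For FISTA-Mod with fixed $p\in\,]0,1/16]$ and $1\ll k\ll\sqrt n$, we have $\mathrm{err}_k(M\sqrt n)^2\asymp n/k^2$.*

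**Remark II.8.** Part (ii) covers every restart or adaptive rule that keeps the step $1/L$ and inertia in $[-1,1]$. By (iii), the lazy start attains the best exponent in this class. The worst start may depend on $K$; for a prescribed start we claim only the upper bounds. We do not determine the rate of FISTA-BT beyond (ii).

**Proof.** Given $T_n$ with $1\ll T_n\ll n$, define $\sigma_n$ by $T_n=4mL/(B\sigma_n)^2$ and put $\Delta_n=B\sigma_n$. Then (H.2) holds with
$$\varphi(\rho)=\rho,\qquad W(\rho)=\rho^4/2,\qquad r_n^2=4A/T_n\asymp n/T_n .$$
The non-zero trajectories of the flow are $\rho(s)^2=(\rho(0+)^{-2}+4s)^{-1}$, with $\rho(0+)\in\,]0,\infty]$.

*Proof of (ii).* Take $T_n=k^2$ and $x_0=\zeta_{1/2}$. By (3), $H_j$ is non-increasing whenever $|a_j|\le1$. Hence
$$\|x_j-x_{j-1}\|\le\sqrt{2G(x_0)}\le\big(\tfrac14+o(1)\big)r_n/k .$$
So $\|x_k\|\ge(\frac14-o(1))r_n$, which is the claim.

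*Growth at larger scales.* From now on take $T_n=\tau_k$. There is a constant $\bar\sigma>0$ such that, for large $n$, we have $m-\delta(\sigma)\ge B\sigma/2$ on $[\sigma_n,\bar\sigma]$. Otherwise a sequence of violations would contradict (H.3).

Apply Lemma II.1(i) at every $\sigma=2^j\sigma_n\le\bar\sigma$, $j\ge0$, with $u$ a small constant times $\sigma\sqrt n$. The failure probabilities sum to $o(1)$. Thus, with high probability and for a constant $c>0$,
$$G(z)\ge4c\,\|z\|^4/n\qquad\text{for all }z\in D\text{ with }r_n\le\|z\|\le M\sqrt n .\tag{12}$$

*An a priori bound.* Let $p\le1/16$ and $\|x_0\|\le M\sqrt n$. Suppose that $\mathcal E_j\ge2r_n^2$. By (10), either $\|x_j\|^2\ge\mathcal E_j/2$, in which case (12) gives $H_j\ge c\mathcal E_j^2/n$, or
$$H_j\ge\frac{\mathcal E_j}{8(1+p\tau_j)}\ge\frac{2\mathcal E_j}{\tau_j+16}.$$
Put $e_j=(\tau_j+16)\mathcal E_j/n$. If $e_j\ge2/c$, then $H_j\ge2\mathcal E_j/(\tau_j+16)$ in both cases. By (9), $\mathcal E_{j+1}\le(1-t_j/(\tau_j+16))\mathcal E_j$, and so $e_{j+1}\le e_j$. If instead $e_j<2/c$, then $e_{j+1}\le2e_j$, because $t_j\le\tau_j+16$.

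Since $e_0\le24M^2$ and $\mathcal E_j$ is non-increasing, we conclude that for all $j$,
$$\mathcal E_j\le\max\Big\{2r_n^2,\ \frac{n\max\{24M^2,\,4/c\}}{\tau_j+16}\Big\}.\tag{13}$$

*Proof of (iii).* By (10), $\|x_k\|^2\le4\mathcal E_k$, and here $\tau_k\asymp k^2$. So (13) gives the upper bound, and (ii) gives the lower bound.

*Proof of (i).* By (13), Lemma II.6 applies to any starts within distance $M\sqrt n$. Every limit satisfies $\rho(1)^2\le1/4$, and $r_n^2/4=A/\tau_k$. Theorem II.4 with $\rho_0\to\infty$ gives the matching lower bound. $\square$

## III. A tilted FISTA scheme

By Theorem II.7, tuning the inertia within $[-1,1]$ cannot restore linear convergence. Observation II suggests adding a linear term in the direction $b$ instead. The vector $b$ depends on the unknown $x_{\rm ob}$, but a random perturbation of the current iterate, projected back onto $S$, is correlated with it.

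### A. The scheme

The perturbation must be larger than the current error. We therefore need to compare the shape of $S$ at two scales.

**(H.4)** There is $\eta\in\,]0,1]$ such that, for all $\sigma>0$,
$$\delta(\sigma)\le\big(1-(\nu/32)^2\big)\delta\quad\Longrightarrow\quad\delta(\nu\sigma/32)\le(1-\eta)\delta .$$

In words, if $S$ differs visibly from its tangent cone at one scale, then some difference remains at a scale smaller by a fixed factor.

**Algorithm 1:** Tilted FISTA

**Initial**: $\theta=\nu\eta/9$, $\ \kappa=\nu^2\eta/36$, $\ k_*=\lceil8\kappa^{-1}\sqrt{L/\delta}\,\rceil$. Fix $R_0>0$ and $x^{(0)}\in S$ with $\|x^{(0)}-x_{\rm ob}\|\le R_0$. Draw one vector $\omega\sim N(0,I_n)$, independent of $K$.

**repeat** for $j=0,1,2,\ldots$
$$R_j=2^{-j}R_0,\qquad\sigma^{(j)}=\frac{16R_j}{\nu\sqrt\delta},\qquad\lambda_j=\frac{\kappa\sqrt\delta\,R_j}8,\qquad h_j=\frac{P_S(x^{(j)}+\sigma^{(j)}\omega)-x^{(j)}}{\sigma^{(j)}};$$
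obtain $x^{(j+1)}$ by $k_*$ steps of FISTA-BT on $S$, started at $x^{(j)}$, for the objective $F_j=F+\lambda_j\theta\langle h_j,\cdot\rangle$;

**until** $R_{j+1}$ reaches the desired accuracy.

Restarting with geometrically decreasing radii is classical; see [7], [8]. The vector $h_j$ is a one-sample bootstrap estimate of a bias. Linear corrections computed from a previous estimate also appear in multi-stage convex relaxation [21].

### B. Linear convergence through the transition

**Theorem III.1.** *Assume (H.1), (H.4) and $m\ge(1-\kappa)\delta$. There are absolute constants $c_0,C_0>0$ and an event of probability at least $1-C_0e^{-c_0\kappa^2\delta}$ on which the following holds, provided $\|K\|^2\le L$. For every admissible $x^{(0)}$, every noise vector $w$, and every $j$ with $\lambda_j\ge\|w\|$,*
$$\|x^{(j+1)}-x_{\rm ob}\|\le2^{-j-1}R_0 .$$

**Remark III.2.** (i) For $w=0$, accuracy $\epsilon$ costs $O(\kappa^{-1}\sqrt{L/\delta}\,\log(R_0/\epsilon))$ gradients and projections. The gap $m-\delta$ does not appear. Below the transition, $(\mathcal P)$ has many solutions, and the algorithm selects $x_{\rm ob}$.

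(ii) For $0<\|w\|\le\lambda_0$, the last stage covered by the theorem has error at most $8\|w\|/(\kappa\sqrt\delta)$.

(iii) Hypothesis (H.1) cannot simply be dropped. If $S$ is a subspace, then $b=0$, and no method can recover every point of $S$ when $m<\delta$.

**Proof.** We may assume $\kappa\sqrt\delta\ge4$, since otherwise the statement is empty for large $C_0$. Put $m_0=\lceil(1-\kappa)\delta\rceil\le\min\{m,\delta\}$. We apply Lemma II.1 to the first $m_0$ rows of $K$, with $1+2u=\kappa\sqrt\delta/2$. Further rows only increase $\|Kz\|$. Note that $\theta\nu=4\kappa$.

*The event.* Let $\sigma_*$ be the largest $\sigma\in\,]0,\sigma^{(0)}]$ with $\delta(\sigma)\ge(1-(\nu/32)^2)\delta$. Put $\bar h=\Pi_0\omega$. By concentration, outside an event of probability at most $3e^{-\nu^2\delta/2048}$,
$$\|\bar h\|\le\tfrac32\sqrt\delta,\qquad\langle b,\bar h\rangle\ge\tfrac34\nu\delta,\qquad\sqrt{Y_{\sigma_*}(\omega)}\le\nu\sqrt\delta/16 .\tag{14}$$
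Condition on such an $\omega$ and take $v=\theta\bar h$. Since $\theta\le\nu/9$,
$$m_0-\delta+2\langle b,v\rangle-\|v\|^2\ge\big(-\kappa+\tfrac32\theta\nu-\tfrac94\theta^2\big)\delta\ge4\kappa\delta .$$
Lemma II.1(ii) then gives
$$\|Kz\|+\theta\langle\bar h,z\rangle\ge\tfrac32\kappa\sqrt\delta\,\|z\|\qquad(z\in C).\tag{15}$$
If $\sigma_*<\sigma^{(0)}$, continuity of $\delta(\cdot)$ and (H.4) give $\delta(\nu\sigma_*/32)\le(1-\eta)\delta$. In that case Lemma II.1(i) gives
$$\|Kz\|\ge\big(\tfrac\eta2-\kappa\big)\sqrt\delta\,\|z\|\qquad\big(z\in D,\ \|z\|\ge\nu\sigma_*\sqrt\delta/32\big).\tag{16}$$
These events together have the stated probability, and they do not depend on $j$.

*A sharpness inequality.* Suppose inductively that $\|x^{(j)}\|\le R_j$, and write $\sigma=\sigma^{(j)}$. We claim that
$$\|Kz\|+\theta\langle h_j,z\rangle\ge\kappa\sqrt\delta\,\|z\|\qquad(z\in D,\ \|z\|\ge R_j/2).\tag{17}$$
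We have $h_j=\Pi_\sigma(\omega+x^{(j)}/\sigma)-x^{(j)}/\sigma$. Since $\mathrm{Id}-\Pi_\sigma$ is non-expansive,
$$\|h_j-\Pi_\sigma\omega\|\le R_j/\sigma=\nu\sqrt\delta/16 .$$

If $\sigma\le\sigma_*$, then $Y_\sigma\le Y_{\sigma_*}$. By (5) and (14), $\theta\|h_j-\bar h\|\le\theta\nu\sqrt\delta/8=\kappa\sqrt\delta/2$. So (17) follows from (15).

If $\sigma>\sigma_*$, then $R_j/2=\nu\sigma\sqrt\delta/32$, so (16) applies. By (5), $\|\Pi_\sigma\omega\|\le\sqrt{Z_0(\omega)}=\|\bar h\|$, and hence $\|h_j\|\le2\sqrt\delta$. So (17) follows from $\frac\eta2-\kappa-2\theta\ge\frac\eta4\ge\kappa$.

*The error halves.* Write $z=x^{(j+1)}$ and $\lambda=\lambda_j\ge\|w\|$. For FISTA-BT we have $t_k^2-t_k=t_{k-1}^2$ when $k\ge1$. So (4), applied to $F_j$, telescopes for any comparison point. At $x_{\rm ob}=0$ it gives
$$F_j(z)-F_j(0)\le\frac{2LR_j^2}{(k_*+1)^2}\le2\lambda^2 .$$
Suppose that $\|z\|>R_j/2$. Using $\frac12a^2\ge\lambda a-\frac12\lambda^2$ and (17),
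$$F_j(z)-F_j(0)=\tfrac12\|Kz-w\|^2-\tfrac12\|w\|^2+\lambda\theta\langle h_j,z\rangle\ge\lambda\kappa\sqrt\delta\,\|z\|-\tfrac12(\lambda+\|w\|)^2>4\lambda^2-2\lambda^2 .$$
This is a contradiction, which completes the induction. $\square$

## IV. Examples

### A. Linear inverse problems

Let $S=\{R\le R(x_{\rm ob})\}$ with $x_{\rm ob}\ne0$. In this section $s$ is an integer with $s/N\to\varrho\in\,]0,1[$ as $N\to\infty$, in one of three settings.

**$\ell_\infty$-norm:** $n=N$, and exactly $s$ entries of $x_{\rm ob}$ have maximal modulus.

**$\ell_{1,2}$-norm:** there are $N$ blocks of fixed size $d$, of which $s$ are non-zero. The case $d=1$ is the $\ell_1$-norm.

**Nuclear norm:** $n=N^2$, and $x_{\rm ob}$ is an $N\times N$ matrix of rank $s$.

**Proposition IV.1.** *In each setting $\delta\asymp n$, and (H.1) and (H.4) hold for large $n$. The constants $\nu,\eta$ depend only on $\varrho$ and $d$, and not on the amplitudes of $x_{\rm ob}$.*

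*Consequently, let $w=0$, $m\ge(1-\kappa)\delta$ and $L=O(n)$. With probability tending to one, Algorithm 1 reaches every accuracy $\epsilon\le R_0/2$ in $O(\log(R_0/\epsilon))$ iterations.*

The constant $\kappa$ supplied by the proof is small, and we have not optimised it.

For the block norms, let $\lambda^*>0$ minimise $\varrho(d+\lambda^2)+(1-\varrho)\,\mathbb E(\|g_1\|-\lambda)_+^2$, where $g_1\sim N(0,I_d)$.

**Proposition IV.2.** *The expansion of $\delta(\sigma)$ in (H.3) holds in the following cases.*

*(i) $\ell_\infty$-norm. Suppose that $\|x_{\rm ob}\|_\infty=1$, and that the empirical distribution function of the unsaturated entries is uniformly within $O(n^{-1/2})$ of that of the uniform law on $[-1,1]$. Then*
$$B=\tfrac13\sqrt{2/\pi}\,(n-s).$$

*(ii) $\ell_1$-norm. Suppose that the non-zero moduli approximate, in the same sense, a law on $[0,\infty[$ whose density $\vartheta$ is bounded, and is continuous and positive at $0$. Then*
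$$B=s\,\vartheta(0)\big(\lambda^*+(\lambda^*)^3/3\big).$$

*(iii) $\ell_{1,2}$-norm with $d\ge2$. Suppose that the non-zero block norms $\alpha_i$ lie in a fixed compact subset of $]0,\infty[$. Then*
$$B=\lambda^*(d-1)\sum_i\alpha_i^{-1}.$$

For instance, in case (i) the constant of Theorem II.7 is $A=9\pi m^2L/(2(n-s)^2)$.

### B. Proofs for vectors

In each setting we define a list of at most $2N$ positive *amplitudes* $\alpha_i$. We then prove two statements for large $n$, uniformly in $\sigma$.

**(U)** For every $\epsilon>0$ there are $\epsilon',T>0$ such that $\delta-\delta(\sigma)<\epsilon n$ whenever fewer than $\epsilon'N$ amplitudes are at most $T\sigma$.

**(L)** For all $\epsilon',T>0$ there is $\eta>0$ such that $\delta-\delta(\sigma)\ge\eta n$ whenever at least $\epsilon'N$ amplitudes are at most $T\sigma$.

We also show that $\|b\|^2\asymp n$. Since $\|b\|^2\le\delta\le n$, this gives (H.1) and $\delta\asymp n$. Then (H.4) follows from the contrapositive of (U), followed by (L) with $T$ replaced by $32T/\nu$.

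Since $\sqrt{Y_\sigma}$ is 1-Lipschitz and $\mathbb EY_\sigma\le n$, we have uniformly in $\sigma$
$$Y_\sigma=\delta-\delta(\sigma)+O_{\mathbb P}(\sqrt n).\tag{18}$$
It therefore suffices to estimate $Y_\sigma$ in probability. For a scalar standard Gaussian $\gamma$, put $\psi(t)=\mathbb E(\gamma-t)_+^2$.

*a) The $\ell_\infty$-norm:* The amplitudes are the non-zero distances from $x_{\rm ob}$ to the $2n$ facets of the cube. Coordinate by coordinate,
$$\delta=n-s/2,\qquad\|b\|^2=s/(2\pi),\qquad\delta-\delta(\sigma)=\sum_i\psi(\alpha_i/\sigma).$$
The function $\psi$ is positive and decreases to zero, which gives (U) and (L). In Proposition IV.2(i), the sum equals $(1+o(1))(n-s)\sigma\int_0^\infty\psi+O(\sqrt n)$, and $\int_0^\infty\psi=\frac13\sqrt{2/\pi}$.

*b) A multiplier estimate:* For the other two norms, $\partial R(x_{\rm ob})=e+\mathcal B$. Here $\|e\|^2=s$, and $\mathcal B$ is the dual unit ball of a subspace orthogonal to $e$. For $\lambda\ge0$ let
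$$J(\lambda)=\mathrm{dist}^2\big(g,\lambda\,\partial R(x_{\rm ob})\big)=\max_z\ 2\langle g,z\rangle-\|z\|^2-2\lambda R'(x_{\rm ob};z),$$
and let $z_\lambda$ be the maximiser. The function $J(\lambda)-s\lambda^2$ is convex. Let $\hat\lambda$ minimise $J$ on $[0,\infty[$.

The polar of $C$ is generated by $\partial R(x_{\rm ob})$. Hence $Z_0=J(\hat\lambda)$, $\ \Pi_0g=z_{\hat\lambda}$ and $\langle e,\Pi_0g\rangle=\langle e,g\rangle-s\hat\lambda$. In particular,
$$\|b\|\ge\sqrt s\ \mathbb E\hat\lambda .\tag{19}$$
Define $J_\sigma$ like $J$, with $R'(x_{\rm ob};z)$ replaced by $(R(x_{\rm ob}+\sigma z)-R(x_{\rm ob}))/\sigma$. It is convex, and Lagrange duality gives $Z_\sigma=\inf_{\lambda\ge0}J_\sigma(\lambda)$. Put $\Psi=J-J_\sigma\ge0$. For any $a>0$,
$$Y_\sigma\ge\Psi(\hat\lambda),\qquad\text{and}\qquad Y_\sigma\le\bar\Psi\stackrel{\rm def}{=}\max_{[0,\hat\lambda+a]}\Psi\quad\text{if }\bar\Psi<sa^2 .\tag{20}$$
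The first bound is immediate. For the second, note that $J_\sigma(\hat\lambda\pm a)\ge J(\hat\lambda)+sa^2-\bar\Psi>J_\sigma(\hat\lambda)$ at those of the two points that are non-negative. By convexity, $J_\sigma$ is minimised within distance $a$ of $\hat\lambda$, and there $J_\sigma\ge J(\hat\lambda)-\bar\Psi$.

*c) The $\ell_1$ and $\ell_{1,2}$-norms:* The amplitudes are the norms of the non-zero blocks, and $e_i$ are the directions of these blocks. By the law of large numbers, the convex function $J/N$ converges pointwise in probability to the strictly convex function defining $\lambda^*$. So $\hat\lambda\to\lambda^*$ in probability, and (19) gives $\|b\|^2\asymp n$.

Maximising block by block, with $y_i=g_i+(\alpha_i/\sigma)e_i$, we find
$$\Psi(\lambda)=\sum_{i=1}^s\Big(\|y_i-\lambda e_i\|^2-(\|y_i\|-\lambda)_+^2\Big).$$
A summand equals $2\lambda(\|y_i\|-\langle e_i,y_i\rangle)$ if $\|y_i\|\ge\lambda$, and $\|y_i-\lambda e_i\|^2$ otherwise. It is non-decreasing in $\lambda$ and lies in $[0,4\lambda(\lambda+\|g_i\|)]$. Write its mean as $\psi_\lambda(\alpha_i/\sigma)$. For $\lambda>0$, the function $\psi_\lambda$ is bounded, continuous and positive on $[0,\infty[$, and tends to zero at infinity.

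The summands are independent, so the sum fluctuates by $O_{\mathbb P}(\sqrt n)$. For fixed $a\in\,]0,\lambda^*[$, (18) and (20) now give
$$\sum_i\psi_{\lambda^*-a}(\alpha_i/\sigma)-O(\sqrt n)\le\delta-\delta(\sigma)\le\sum_i\psi_{\lambda^*+2a}(\alpha_i/\sigma)+O(\sqrt n).\tag{21}$$
The upper bound holds whenever its sum is at most $sa^2/2$. This proves (U) and (L).

For $d=1$, the function $\psi_\lambda(t)=\psi(t-\lambda)-\psi(t+\lambda)$ is decreasing. Since $\psi(t)+\psi(-t)=1+t^2$, its integral over $[0,\infty[$ is $\lambda+\lambda^3/3$. In case (ii) of Proposition IV.2, therefore,
$$\sum_i\psi_\lambda(\alpha_i/\sigma)=(1+o(1))\,s\sigma\vartheta(0)(\lambda+\lambda^3/3)+O(\sqrt n).$$

For $d\ge2$, put $t=\alpha_i/\sigma$. As $t\to\infty$, $t$ times the summand tends to $\lambda\|g_i-\langle g_i,e_i\rangle e_i\|^2$. For $t\ge2\lambda$ it is at most $8\lambda\|g_i\|(\lambda+\|g_i\|)$, as one sees by treating $\|g_i\|\le t/2$ and $\|g_i\|>t/2$ separately. So $t\psi_\lambda(t)\to\lambda(d-1)$.

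Inserting these two expansions in (21) and letting $a\downarrow0$ completes the proof of Proposition IV.2. $\square$

### C. Proof for low-rank matrices

Here $\|\cdot\|$ is the Frobenius norm. By rotation invariance, take $x_{\rm ob}$ diagonal with non-zero entries $\sqrt N\alpha_1,\ldots,\sqrt N\alpha_s>0$; this defines the amplitudes. Let $O$ be the set of the last $N-s$ indices, so that $R'(x_{\rm ob};z)=\sum_{i\le s}z_{ii}+\|z_{OO}\|_*$.

*The bias.* Let $\varsigma_i$ be the singular values of $g_{OO}$. Then
$$\tfrac12J'(\lambda)=s\lambda-\langle e,g\rangle-\sum_i(\varsigma_i-\lambda)_+ .$$
With high probability $\|g\|_{\rm op}\le3\sqrt N$ and $\|g_{OO}\|\asymp N$, so $\sum_i\varsigma_i\asymp N^{3/2}$. Also $\langle e,g\rangle=O_{\mathbb P}(\sqrt N)$. Hence $\hat\lambda>0$, and $J'(\hat\lambda)=0$ gives $s\hat\lambda\le\langle e,g\rangle+\sum_i\varsigma_i\le N\hat\lambda$. Thus $\hat\lambda\asymp\sqrt N$ with high probability, and (19) gives $\|b\|^2\asymp n$.

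Put $X=x_{\rm ob}/\sigma$, $\ I=\{i\le s:\alpha_i\le T\sigma\}$ and
$$\beta(z)=\|X+z\|_*-\|X\|_*-R'(x_{\rm ob};z).$$

*Proof of (U).* Partition the indices into a first block $\{1,\ldots,s\}\setminus I$ and a second block $I\cup O$. Let $\Sigma\succeq T\sqrt N\,\mathrm{Id}$ be the first diagonal block of $X$, and set
$$U=\begin{pmatrix}\Sigma+z_{11}\\z_{21}\end{pmatrix}\Sigma^{-1/2},\qquad V^\top=\Sigma^{-1/2}\begin{pmatrix}\Sigma&z_{12}\end{pmatrix}.$$
Then
$$X+z=UV^\top+\begin{pmatrix}0&0\\0&X_{22}+z_{22}\end{pmatrix}-\begin{pmatrix}z_{11}\\z_{21}\end{pmatrix}\Sigma^{-1}\begin{pmatrix}0&z_{12}\end{pmatrix}.$$
Apply $\|UV^\top\|_*\le\frac12(\|U\|^2+\|V\|^2)$, and the same inequality to the last term. This gives
$$\|X+z\|_*\le\|X\|_*+\operatorname{tr}z_{11}+\|z_{22}\|_*+\frac{\|z\|^2}{T\sqrt N}.$$
The matrices $z_{22}$ and $z_{OO}$ differ by a matrix of rank at most $2|I|$, and $|\operatorname{tr}z_{II}|\le\sqrt{|I|}\,\|z\|$. Hence
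$$\beta(z)\le\frac{\|z\|^2}{T\sqrt N}+3\sqrt{|I|}\,\|z\|.$$

Testing $J_\sigma$ at $z_\lambda$ gives $\Psi(\lambda)\le2\lambda\beta(z_\lambda)$. For $\lambda\le\hat\lambda+\sqrt N$, with high probability $\|z_\lambda\|\le\|g\|+\lambda\sqrt s=O(N)$. So, if $|I|<\epsilon'N$ and $a=\sqrt N$, then $\bar\Psi=O(1/T+\sqrt{\epsilon'})\,N^2$. Now (20) and (18) give (U).

*Proof of (L).* Let $|I|\ge\epsilon'N$ and $z=\Pi_0g$. With high probability $R'(x_{\rm ob};z)=-J'(\hat\lambda)/2=0$. The nuclear norm dominates the sum of the nuclear norms of diagonal blocks. Using the three blocks $\{1,\ldots,s\}\setminus I$, $I$ and $O$, we get
$$\beta(z)\ge\|E\|_*-\operatorname{tr}E,\qquad E=(X+z)_{II}=X_{II}+g_{II}-\hat\lambda\,\mathrm{Id}.$$
Write the polar decomposition $E=QP$, with $Q$ orthogonal and $P\succeq0$. Then
$$\|E\|_*-\operatorname{tr}E=\tfrac12\|(\mathrm{Id}-Q)P^{1/2}\|^2\ge\frac{\|P-E\|^2}{2\|E\|_{\rm op}}\ge\frac{\|E-E^\top\|^2}{8\|E\|_{\rm op}}.$$
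With high probability $\|E-E^\top\|^2=\|g_{II}-g_{II}^\top\|^2\ge|I|^2$ and $\|E\|_{\rm op}\le(T+O(1))\sqrt N$. So $\beta(z)\ge cN^{3/2}$, where $c>0$ depends only on $\varrho,\epsilon',T$.

On the other hand, $\|X+\Pi_\sigma g\|_*\le\|X\|_*$, and the nuclear norm is $\sqrt N$-Lipschitz. Thus $\beta(z)\le\sqrt N\,\|z-\Pi_\sigma g\|$. By (5), $Y_\sigma\ge c^2N^2$, and (18) gives (L). This completes the proof of Proposition IV.1. $\square$
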